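# A One-Segment Proof of Identifiability for Distortion-free Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark based on inverse transform sampling selects each token using a secret key and a secret permutation of the vocabulary. Reynolds et al. (2025) state that the selection function, known for almost every next-token distribution, determines both parameters up to one reflection. Their argument uses an induction on permutations, two families of test distributions and a reflection identity. We give a shorter proof that reads both parameters from a single line segment in the probability simplex. The statement as printed is false when the key is exactly 0 or 1 and the vocabulary has at least three tokens. We prove it in every other case with at least two tokens, and we describe the exceptions exactly.

## 1 Introduction

A watermark lets the provider of a large language model (LLM) recognise text that the model produced. An attacker who learns the watermark's secret parameters can forge this evidence. It is therefore natural to ask how much of the secret is determined by the model's outputs.

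Reynolds et al. [1] study this question for the inverse transform sampling (ITS) watermark of Kuditipudi et al. [2]. At each step, the secret consists of a key $\xi\in[0,1]$ and a permutation $\pi$ of the vocabulary. They observe that reversing $\pi$ and replacing $\xi$ by $1-\xi$ almost never changes the selected token. Their main theorem [1, Theorem 4.1] asserts that there is no other ambiguity.

**Overview of Paper.** Our proof gives every token a small fixed probability, except for the first and last tokens of $\pi$. It then moves the remaining mass from the first token to the last. During this transfer, the output visits the entire vocabulary in the order $\pi$. Under any other parameters, a transfer between two tokens can move the output in only one direction through the permutation. A permutation that produces the same outputs must therefore be $\pi$ or its reverse, and the first change of output reveals the key. Our contributions are:

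- A self-contained proof of identifiability under the original almost-everywhere hypothesis (Theorem 4.1). Its only outside tool is Fubini's theorem.
- An exact description of the endpoint keys 0 and 1, where the original statement needs a correction (Fact 4.2).

## 2 Related Work

**LLM Watermark.** Kirchenbauer et al. [3] embed a watermark by biasing the next-token distribution. Kuditipudi et al. [2] instead fix the randomness used for sampling, and ITS is one of their two constructions. Li et al. [4] analyse detection rules for it. Zhang et al. [5] encode message bits by choosing between a secret order and its reverse. These works concern embedding and detection, whereas our question is uniqueness of the parameters.

**LLM Watermark Stealing.** Jovanović et al. [6] and Pang et al. [7] demonstrate spoofing attacks on several watermarks. The closest work to ours is [1], which attacks ITS and contains the only earlier argument for this theorem that we know of. We take two ideas from it. The first is to vary one parameter and record the order in which tokens appear: their Algorithm 2 varies the key, and their Lemma A.1 varies a three-token distribution. The second, from their Lemma A.2, is to identify the key as the threshold at which the first token is selected. Our addition is the choice of one segment that exposes the whole permutation and the key together.

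**Quantiles.** ITS returns a quantile of the next-token distribution. Our Lemma A.1 is an instance of the standard fact that quantiles are monotone under stochastic dominance (see, e.g., Chambers [8]), and we include its short proof. In a different setting, Rostek [9] identifies a quantile level from a decision maker's preferences.

## 3 Preliminary

Let $\mathcal V$ be a vocabulary of $N\ge2$ tokens, and let $[N]=\{1,\dots,N\}$. Write $\Delta(\mathcal V)$ for the simplex of probability distributions on $\mathcal V$. "Almost every $p$" refers to Lebesgue measure on this simplex, with any $N-1$ of the probabilities as coordinates.

A permutation is a bijection $\pi:[N]\to\mathcal V$. The *position* of a token $v$ is $\pi^{-1}(v)$, and $\mathrm{reverse}(\pi)$ is the permutation $k\mapsto\pi(N+1-k)$.

### 3.1 Watermark Generation

Given a distribution $p$, a key $\xi\in[0,1]$ and a permutation $\pi$, ITS selects the token

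$$
S(p,\xi,\pi)=\pi\bigl(\min\{k\in[N]:C_k\ge\xi\}\bigr),
\qquad\text{where }C_k=\sum_{i=1}^k p(\pi(i)).
$$

This is the selection function of [1], with the same convention for ties.

### 3.2 Attacker Model

We consider an idealised attacker who knows the map $p\mapsto S(p,\xi,\pi)$ up to a null set. Call the pairs $(\xi,\pi)$ and $(\widehat\xi,\widehat\pi)$ *equivalent* if this attacker cannot distinguish them:

$$
S(p,\xi,\pi)=S(p,\widehat\xi,\widehat\pi)\quad\text{for almost every }p\in\Delta(\mathcal V).
$$

## 4 Methodology: Identifying the Key and the Permutation

We separate two regimes according to the value of the key.

### 4.1 Interior key $\xi\in(0,1)$

A uniformly drawn key lies in this regime with probability one. The following theorem is proved in Appendix A.

**Theorem 4.1.** *Let $\xi\in(0,1)$ and $\widehat\xi\in[0,1]$, and let $\pi,\widehat\pi$ be permutations. If $(\xi,\pi)$ and $(\widehat\xi,\widehat\pi)$ are equivalent, then exactly one of these alternatives holds:*

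*(i) $\widehat\pi=\pi$ and $\widehat\xi=\xi$;*

*(ii) $\widehat\pi=\mathrm{reverse}(\pi)$ and $\widehat\xi=1-\xi$.*

### 4.2 Endpoint key $\xi\in\{0,1\}$

The statement in [1] allows both keys to be endpoints, and there it can fail. With key 0, the permutations $(a,b,c)$ and $(a,c,b)$ both select $a$ for every $p$, yet they are neither equal nor reverses of each other. The next fact, proved in Appendix B, describes this regime completely.

**Fact 4.2.** *Let $\xi\in\{0,1\}$. Put $v=\pi(1)$ if $\xi=0$, and $v=\pi(N)$ if $\xi=1$. The pairs equivalent to $(\xi,\pi)$ are exactly the pairs $(0,\widehat\pi)$ with $\widehat\pi(1)=v$ and the pairs $(1,\widehat\pi)$ with $\widehat\pi(N)=v$.*

There are $2\,(N-1)!$ such pairs, and they include the two distinct pairs given by (i) and (ii). So at an endpoint key, the conclusion of Theorem 4.1 holds for $N=2$ and fails for every $N\ge3$. For a one-token vocabulary it fails trivially, since all keys select the same token. Theorem 4.1 and Fact 4.2 therefore establish the theorem of [1] for every $(\xi,\pi)$ for which it is true.

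## 5 Evaluation

We compare the two proofs through two questions: **(Q1)** Which steps are removed? **(Q2)** Why are different test distributions needed?

**(Q1) One segment replaces four steps.** The argument in [1, Appendix A] proceeds as follows.

1. An induction, whose details are omitted, finds three tokens whose middle element differs between the two permutations.
2. An analysis of the output sequences on those three tokens is used to reach a contradiction.
3. A second family of distributions identifies the key when the permutations are equal.
4. The reflection identity reduces the reversed case to the equal case.

Our proof has no induction, no reduction to triples and no second family, and it does not use the reflection identity. It treats all interior keys alike.

**(Q2) The original test distributions leave two gaps.** First, for $N\ge3$ both families in [1] are null sets. Passing from almost-everywhere agreement to agreement on these families requires a further argument. Our segment has free parameters, so Fubini's theorem applies directly.

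Second, the three-token family does not always distinguish the permutations. It assigns probabilities $\bigl(x,\frac{1-x}{2},\frac{1-x}{2}\bigr)$ to $(a,b,c)$. The pairs

$$
\bigl(\tfrac14,\,(a,b,c)\bigr)\qquad\text{and}\qquad\bigl(\tfrac58,\,(c,a,b)\bigr)
$$

have different middle tokens, but both select $b$ for $x<\frac14$ and $a$ for $x\ge\frac14$. Our segment $\bigl(t,\frac18,\frac78-t\bigr)$ separates them: for $\frac18<t<\frac14$, the first pair selects $b$ and the second selects $c$.

## 6 Conclusion and Future Work

For an interior key, moving mass between the two ends of the secret permutation determines both ITS parameters up to reflection. An endpoint key reveals only one end token of the permutation. Like the original theorem, these results concern uniqueness, and they do not show that prompts can realise the distributions used in the proof. Natural next questions are (i) identifiability from the distributions that a given model can produce, and (ii) stability when two selection functions disagree on a set of small positive measure.

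## Appendix A: Identifiability of the ITS Watermark

**Lemma A.1.** *Fix a key in $[0,1]$, a permutation, and distinct tokens $a,b$. As mass is moved from $a$ to $b$, with all other probabilities fixed, the position of the selected token changes monotonically.*

*Proof.* If $a$ precedes $b$, every sum $C_k$ that includes $p(b)$ also includes $p(a)$. Hence no $C_k$ increases, and the least $k$ for which $C_k$ reaches the key cannot decrease. If $b$ precedes $a$, no $C_k$ decreases, and that least $k$ cannot increase. ∎

*Proof of Theorem 4.1.* Name the tokens so that $\mathcal V=[N]$ and $\pi(k)=k$. Consider the segment

$$
p_t=(t,\ q_2,\ \dots,\ q_{N-1},\ 1-\varepsilon-t),\qquad 0<t<1-\varepsilon,
$$

where the $q_k$ are positive and have sum $\varepsilon<\min(\xi,1-\xi)$. Such vectors $q$ form a nonempty open set. By Fubini's theorem, we can fix one for which the two pairs select the same token at $p_t$ for almost every $t$. (If $N=2$, there is no $q$ to choose and $\varepsilon=0$.)

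*The permutation.* Under $\pi$, for $k<N$, we have $C_k\ge\xi$ exactly when $t\ge t_k:=\xi-\sum_{i=2}^k q_i$. Since $t_1=\xi$ and $t_{N-1}=\xi-\varepsilon$,

$$
t_0:=1-\varepsilon\;>\;t_1\;>\;\cdots\;>\;t_{N-1}\;>\;t_N:=0 .
$$

Thus, for each $k\in[N]$, the pair $(\xi,\pi)$ selects token $k$ throughout $(t_k,t_{k-1})$, and $(\widehat\xi,\widehat\pi)$ selects it at some point $s_k$ of that interval. Passing through $s_1>\dots>s_N$ moves mass from token $1$ to token $N$. By Lemma A.1, the positions $\widehat\pi^{-1}(1),\dots,\widehat\pi^{-1}(N)$ form a monotone sequence. Hence $\widehat\pi$ is $\pi$ or $\mathrm{reverse}(\pi)$, and it cannot be both because $N\ge2$.

*The key.* The pair $(\xi,\pi)$ selects token $1$ exactly when $t\ge\xi$. The pair $(\widehat\xi,\widehat\pi)$ selects it exactly when

$$
t\ge\widehat\xi\quad\text{if }\widehat\pi=\pi,
\qquad\qquad
t>1-\widehat\xi\quad\text{if }\widehat\pi=\mathrm{reverse}(\pi),
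$$

since in the second case token $1$ is last and is preceded by mass $1-t$. As $\xi$ lies inside $(0,1-\varepsilon)$, a threshold different from $\xi$ would cause disagreement on an interval of values of $t$. So $\widehat\xi=\xi$ in the first case and $\widehat\xi=1-\xi$ in the second. ∎

## Appendix B: Endpoint Keys

*Proof of Fact 4.2.* Key 0 always selects the first token. Key 1 selects the last token whenever that token has positive probability, which holds for almost every $p$. So two pairs with endpoint keys are equivalent exactly when these selected tokens coincide.

No pair with $\widehat\xi\in(0,1)$ is equivalent to $(\xi,\pi)$. Otherwise Theorem 4.1, with the pairs exchanged, would give $\xi\in\{\widehat\xi,1-\widehat\xi\}\subset(0,1)$. ∎
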